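\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\medskip}

\title{Inverse source problems for autonomous parabolic equations without initial data: the role of the time profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
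\maketitle

\begin{abstract}
We consider a parabolic equation with self-adjoint, time-independent spatial part and source $\sigma(t)\mu(x)$, where $\sigma$ is known. We ask whether the solution on $\om\times(0,T)$, with $\om$ open and not dense, determines both $\mu$ and the state when the state is not known at any time. We prove that it does unless $\sigma$ solves a constant coefficient differential equation, possibly of infinite order, whose symbol is $O(e^{b\sqrt{|s|}})$.

We then attach a length $R(\sigma)$ to the profile. Uniqueness fails if some point is farther than $R(\sigma)$ from $\om$. It holds if waves are exactly controllable from $\om$ in a time less than $2R(\sigma)$. When the domain and $\om$ are intervals, this decides every profile, apart from an equality case. In any dimension, we obtain necessary and sufficient conditions for piecewise holonomic profiles and for profiles of period less than $T$.

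Finally, suppose that $\sigma$ is holonomic, analytic on $[0,T]$ and not an exponential polynomial. Then the optimal modulus of stability for $\mu$ in $L^2$, under an $H^1_0$ bound, is of order $\log\log(1/\eps)/\log(1/\eps)$.
\end{abstract}

\section{Introduction - Inverse source problems without initial data}

Let $\Om$ be a bounded connected open subset of $\mathbb{R}^N$ of class $C^2$, let $\om\subset\Om$ be open and nonempty, and let $T>0$. Put $Q_T:=\Om\times(0,T)$ and $q_T:=\om\times(0,T)$. We study the equation
\begin{equation}\label{eq:heat}
y_t+Ay=\sigma(t)\mu(x)\quad\text{in }Q_T,\qquad y=0\quad\text{on }\p\Om\times(0,T),
\end{equation}
where $Ay:=-\nabla\cdot(c(x)\nabla y)+d(x)y$. Throughout, $c\in C^1(\overline\Om)$ is a real symmetric, uniformly positive definite matrix, $d\in L^\infty(\Om)$ is real, and the \emph{profile} $\sigma\in L^2(0,T)$ is given. With $D(A)=H^2(\Om)\cap H^1_0(\Om)$, a solution is a pair
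\[
\mu\in L^2(\Om),\qquad y\in H^1_{loc}(0,T;L^2(\Om))\cap L^2_{loc}(0,T;D(A)).
\]
Nothing is required of $y$ as $t\to0$. Functions may be complex valued. The problem is to recover $(y,\mu)$ from $y_{|q_T}$ alone. By linearity, uniqueness is the property
\begin{equation}\label{U}\tag{$U$}
\textit{every solution of \eqref{eq:heat} with } y=0 \textit{ in } q_T \textit{ satisfies } \mu=0 \textit{ and } y=0 .
\end{equation}

When the source is known, M\"unch and Souza \cite{MS} reconstruct $y$ from $y_{|q_T}$ by a least-squares method which uses no information on the initial datum. In their conclusion, they propose to recover a source $\sigma(t)\mu(x)$ at the same time, under the condition $\sigma(0)\neq0$ of Choulli and Yamamoto. That condition is appropriate when the initial datum is prescribed \cite{CY}. Without the initial datum it does not suffice: take $\sigma\equiv1$, $y=w(x)\in C_c^\infty(\Om\setminus\overline\om)$ and $\mu=Aw$. We therefore ask which profiles satisfy \eqref{U}.

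The classical results assume that the state is known on all of $\Om$ at some time. This may be an intermediate time \cite{IY98}, the initial time \cite{CY,GOT,IY22}, or two positive times \cite{JL}. Observations made after the source has been switched off are studied in \cite{CLY}. When $\sigma$ vanishes on a subinterval of $(0,T)$, unique continuation supplies the missing state. We know of no earlier criterion for general profiles. In finite dimension, the analogous notion is persistency of excitation \cite{WRMM}, which requires that the input solve no constant coefficient equation of low order.

We call $\sigma$ \emph{holonomic} on an open interval if it is real analytic there and solves a nontrivial linear differential equation with polynomial coefficients. Examples are $t^\alpha$, $\log t$, rational functions, Gaussian pulses, $\sin t/t$ and $\cos(t^2)$. An \emph{exponential polynomial} is a finite, possibly empty, sum of terms $a\,t^je^{\zeta t}$. Assuming that $\om$ is not dense in $\Om$, we prove the following.
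\begin{itemize}
\item Property \eqref{U} holds unless $G(d/dt)\sigma=0$ for some entire $G\not\equiv0$ with $G(s)=O(e^{b\sqrt{|s|}})$ (Theorem \ref{th:uniq}).
\item Let $\LL$ be the largest distance to $\om$, and let $T_\star$ be the time of exact controllability of the wave equation from $\om$. There is a number $R(\sigma)\in[0,\infty]$, depending on $\sigma$ only, such that \eqref{U} fails if $R(\sigma)<\LL$ and holds if $R(\sigma)>T_\star/2$ (Theorem \ref{th:range}). So a geometric condition appears, although heat propagates at infinite speed.
\item A piecewise holonomic profile satisfies \eqref{U} if and only if it is not an exponential polynomial. A profile of period less than $T$ satisfies \eqref{U} if and only if $\sum|k|^{-1/2}=\infty$, where the sum runs over the harmonics $k\ne0$ that it contains (Theorem \ref{th:classes}).
\item Suppose that $\sigma$ is holonomic, analytic on $[0,T]$ and not an exponential polynomial. For $\mu$ bounded in $H^1_0$, an observation error $\eps$ gives a worst-case $L^2$ error of exact order $\log\log(1/\eps)/\log(1/\eps)$ (Theorem \ref{th:stab}).
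\end{itemize}

The main tool is a formula expressing the state through the time derivatives of the observation and of the source. Series of this kind occur in the flatness approach, on intervals and cylinders \cite{MRR}. We obtain them in any geometry from null controls, by a dyadic iteration in the spirit of \cite{LR}. Null controls were used as reconstruction functionals in \cite{Puel,GOT}. We also borrow the passage from waves to heat from \cite{Russell} and the use of finite propagation speed from \cite{CGT}. The definition of $R(\sigma)$ is modelled on the completeness radius of \cite{BM}.

The paper is organized as follows. Section \ref{sec:state} proves the reconstruction formula. Section \ref{sec:uniq} treats uniqueness and Section \ref{sec:stab} treats stability. Section \ref{sec:concl} lists what remains open. The Appendix contains the estimate on holonomic profiles used in Sections \ref{sec:uniq} and \ref{sec:stab}.

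In the sequel, $\p:=d/dt$, $\sinc u:=\sin u/u$, $(u,w):=\int_\Om uw\,dx$, and $\|\cdot\|$ is the norm of $L^2(\Om)$. Elements of $L^2(\om)$ are extended by zero. We fix a real orthonormal basis with $A\phi_k=\lambda_k\phi_k$ and put $\mu_k:=(\mu,\phi_k)$.

\section{Recovering the state from a partial observation: a formula local in time}\label{sec:state}

\subsection{Differential operators of infinite order}

For a Banach space $X$, let $\E(X)$ be the space of entire functions $G(s)=\sum g_ns^n$ with values in $X$ such that
\[
\|G\|_b:=\sup_{s\in\mathbb{C}}e^{-b\sqrt{|s|}}\|G(s)\|_X<\infty\quad\text{for some }b>0 .
\]
We write $\E:=\E(\mathbb{C})$. Cauchy's inequality on $|s|=n^2$ gives
\begin{equation}\label{eq:coef}
\|g_n\|_X\le\|G\|_b\,e^{bn}(n!)^{-2}.
\end{equation}
Conversely, a bound $\|g_n\|_X\le C^{n+1}(n!)^{-2}$ implies $G\in\E(X)$.

For an open interval $I$, let $\G(I)$ be the space of $\chi\in C_c^\infty(I)$ such that $|\chi^{(n)}|\le C^{n+1}(n!)^{3/2}$ for some $C$. It contains cut-off functions and mollifiers. Put $\|\chi\|_*:=\sup_n(n!)^{-7/4}\|\chi^{(n)}\|_\infty$. By \eqref{eq:coef}, the series $G(\p)\chi:=\sum g_n\chi^{(n)}$ converges with all its derivatives and is supported in the support of $\chi$. Moreover
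\begin{equation}\label{eq:action}
\sup_t\|G(\pm\p)\chi(t)\|_X\le C_b\|G\|_b\|\chi\|_* .
\end{equation}
If $G\in\E$, then $G(\p)\chi\in\G(I)$. Its Fourier transform is $G(i\tau)\widehat\chi(\tau)$, so it is nonzero when $G$ and $\chi$ are.

The same series acts on holomorphic functions. With $|u|_r:=\max_{|t|\le r}|u(t)|$, Cauchy's inequality gives
\begin{equation}\label{eq:hol}
|G(\p)u|_r\le C_{b,r,r'}\|G\|_b\,|u|_{r'}\qquad(r<r').
\end{equation}
In both settings, products of symbols correspond to compositions, and
\begin{equation}\label{eq:leibniz}
G(\p)(tu)=t\,G(\p)u+G'(\p)u .
\end{equation}

\begin{definition}
A function $G\in\E$ \emph{annihilates} $\sigma$ on $I$ if $\int\sigma\,G(-\p)\chi\,dt=0$ for every $\chi\in\G(I)$. When $I$ is not specified, $I=(0,T)$.
\end{definition}
The annihilators of $\sigma$ form an ideal of $\E$. For analytic $\sigma$, the definition means that $G(\p)\sigma=0$ pointwise.

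\subsection{Test pairs}

We recall the cost of fast null controls. It is a standard consequence of the global Carleman estimate of \cite{FI}; see \cite{FCZ} for the dependence on the time.

\begin{proposition}\label{prop:null}
There is $K>0$ with the following property. For every $\delta\in(0,1]$ and $g\in L^2(\Om)$, there is $h\in L^2(\om\times(0,\delta))$ such that the solution of $\varphi_t+A\varphi=h$, $\varphi(0)=g$, satisfies $\varphi(\delta)=0$ and
\[
\|\varphi\|_{L^2(\Om\times(0,\delta))}+\|h\|_{L^2(\om\times(0,\delta))}\le e^{K/\delta}\|g\| .
\]
\end{proposition}
By duality,
\begin{equation}\label{eq:obs}
\|e^{-\delta A}g\|\le e^{K/\delta}\|e^{-tA}g\|_{L^2(\om\times(0,\delta))}.
\end{equation}
In particular, a solution without source which vanishes on $\om$ during an open time interval is zero on that interval, and no eigenfunction vanishes on $\om$.

\begin{definition}
A \emph{test pair} for $f\in L^2(\Om)$ is a pair $(e,v)\in\E(D(A))\times\E(L^2(\om))$ such that
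\[
(s+A)e(s)=f+v(s)\qquad\forall s\in\mathbb{C}.
\]
\end{definition}

\begin{theorem}\label{th:pair}
There are $b,C>0$ such that every $f\in L^2(\Om)$ has a test pair with $\|e\|_b+\|v\|_b\le C\|f\|$.
\end{theorem}
\Proof We look for Taylor coefficients $e_n\in D(A)$ and $v_n\in L^2(\om)$ such that
\begin{equation}\label{eq:rec}
Ae_n+e_{n-1}=v_n\quad(n\ge0),\qquad e_{-1}:=-f .
\end{equation}
Given $(g,\delta)$, take $(\varphi,h)$ from Proposition \ref{prop:null} and set
\[
\alpha_k:=\int_0^\delta\frac{(-t)^k}{k!}\varphi(t)\,dt,\qquad
\beta_k:=\int_0^\delta\frac{(-t)^k}{k!}h(t)\,dt,\qquad\alpha_{-1}:=-g .
\]
An integration by parts gives $A\alpha_k+\alpha_{k-1}=\beta_k$ for $k\ge0$. In particular, $\alpha_k\in D(A)$. Moreover $\|\alpha_k\|+\|\beta_k\|\le e^{K/\delta}\delta^k\|g\|/k!$.

Let $(e_0,v_0):=(\alpha_0,\beta_0)$, computed with $(g,\delta)=(f,1)$. Then, successively for $m=1,2,4,\dots$, take $(g,\delta)=(-e_{m-1},1/m)$ and define
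\[
(e_{m+k},v_{m+k}):=(\alpha_k,\beta_k),\qquad0\le k<m .
\]
These coefficients satisfy \eqref{eq:rec}. Since $m^k/k!\le e^m$,
\begin{equation}\label{eq:block}
\|e_{m+k}\|+\|v_{m+k}\|\le e^{(K+1)m}m^{-2k}\|e_{m-1}\| .
\end{equation}

Put $x_m:=m^{2m}\|e_{m-1}\|$ and $D:=64e^{K+1}$. Then $x_1\le D\|f\|$, and \eqref{eq:block} with $k=m-1$ gives
\[
x_{2m}\le16^mm^2e^{(K+1)m}x_m\le D^mx_m .
\]
Hence $x_m\le D^m\|f\|$ whenever $m$ is a power of two. For $m\le n<2m$, inequality \eqref{eq:block} now yields
\[
\|e_n\|+\|v_n\|\le D^{2m}m^{-2n}\|f\|\le(2D)^{2n}(n!)^{-2}\|f\| .
\]
By \eqref{eq:rec}, $\|Ae_n\|$ obeys a bound of the same form. The series $\sum e_ns^n$ and $\sum v_ns^n$ are the required pair. \Fin

\begin{lemma}\label{lem:id}
Let $(e,v)$ be a test pair for $f$ and let $(y,\mu)$ solve \eqref{eq:heat}. Then, for every $\chi\in\G(0,T)$,
\begin{equation}\label{eq:id}
\int_0^T(y,f)\,\chi\,dt+\iint_{q_T}y\;v(-\p)\chi\,dx\,dt=\int_0^T\sigma\,(e(-\p)\chi,\mu)\,dt .
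\end{equation}
In particular, if $f=0$ and $y=0$ in $q_T$, then $s\mapsto(e(s),\mu)$ annihilates $\sigma$.
\end{lemma}
\Proof The function $\Phi:=e(-\p)\chi$ belongs to $C_c^\infty(0,T;D(A))$ and satisfies $-\Phi_t+A\Phi=f\chi+v(-\p)\chi$. Multiply \eqref{eq:heat} by $\Phi$ and integrate by parts. \Fin

\begin{remark}
If $\mu=0$, then $y$ is analytic in time and \eqref{eq:id} reads
\[
(y(t),f)=-\sum_{n\ge0}\int_\om v_n\,\p_t^ny(\cdot,t)\,dx .
\]
For time-independent coefficients, this solves the reconstruction problem of \cite{MS} by a formula local in time.
\end{remark}

\section{Recovering the state and the source: uniqueness}\label{sec:uniq}

\subsection{A sufficient condition valid in any geometry}

\begin{theorem}\label{th:uniq}
If no nonzero $G\in\E$ annihilates $\sigma$, then \eqref{U} holds for every $\Om$, $A$ and $\om$.
\end{theorem}
\Proof Let $(y,\mu)$ solve \eqref{eq:heat}. Let $(e,v)$ be the test pair for $\phi_k$ given by Theorem \ref{th:pair}, and put
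\[
E_k(s):=\phi_k-(s+\lambda_k)e(s),\qquad V_k(s):=-(s+\lambda_k)v(s),\qquad G_k(s):=(E_k(s),\mu).
\]
Then $(E_k,V_k)$ is a test pair for $0$. By Lemma \ref{lem:id},
\begin{equation}\label{eq:Gk}
\int_0^T\sigma\,G_k(-\p)\chi\,dt=\iint_{q_T}y\,V_k(-\p)\chi\,dx\,dt,\qquad\text{while}\qquad G_k(-\lambda_k)=\mu_k .
\end{equation}
If $y=0$ in $q_T$, then $G_k$ annihilates $\sigma$. So $G_k\equiv0$ and $\mu_k=0$ for every $k$. Hence $\mu=0$, and $y=0$ by \eqref{eq:obs}. \Fin

\begin{corollary}\label{cor:cases}
Property \eqref{U} holds for every $\Om$, $A$ and $\om$ if one of the following is true on some open interval $J\subset(0,T)$:
\begin{enumerate}
\item[(a)] $\sigma$ is holonomic on $J$ and is not an exponential polynomial there;
\item[(b)] some real analytic function on $J$ coincides with $\sigma$ on a subinterval of $J$, but not almost everywhere on $J$;
\item[(c)] $\sigma$ is analytic on $J$ and continues analytically to a punctured disc with a nonremovable singularity.
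\end{enumerate}
\end{corollary}
\Proof Suppose that $G\not\equiv0$ annihilates $\sigma$ on $J$. Case (a) is excluded by Lemma \ref{lem:holder} with $\eps=0$.

(b) Let $\sigma_1$ be the analytic function. Then $G(\p)\sigma_1$ is analytic and vanishes on a subinterval, hence on $J$. So $G$ annihilates $u:=\sigma-\sigma_1$, which vanishes on a maximal interval $(\alpha,\beta)\neq J$. After a reflection if necessary, $\beta\in J$.

Take $0\neq\chi\in\G(-\delta,\delta)$ with $\delta$ small, and put $g:=G(\p)\chi\ne0$. Then $g*(u1_{J\cap(\beta,\infty)})$ vanishes on $(-\infty,\beta+2\delta)$. By Titchmarsh's convolution theorem, the left endpoints of the supports add. So the support of this convolution begins at or before $\beta+\delta$, a contradiction.

(c) The identity $G(\p)\sigma=0$ persists under continuation. On a circle around the singularity,
\[
0=\oint e^{-st}G(\p)\sigma\,dt=G(s)\oint e^{-st}\sigma\,dt .
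\]
The last integral therefore vanishes for all $s$, which makes the singularity removable. \Fin

\begin{remark}
Theorem \ref{th:uniq} and Corollary \ref{cor:cases} also hold when one observes the flux $c\nabla y\cdot\nu$ on a nonempty open subset $\gamma$ of $\p\Om$. Indeed, enlarge $\Om$ through $\gamma$ and extend the coefficients. A solution with zero flux on $\gamma$ then extends by zero.
\end{remark}

\subsection{The range of a profile}

Let $\mathcal{P}_R$ be the set of entire $G$ such that $z\mapsto G(-z^2)$ has exponential type at most $R$ and is bounded on $\mathbb{R}$. By the Phragm\'en--Lindel\"of theorem, such a function satisfies
\[
|G(-z^2)|\le e^{R|\operatorname{Im}z|}\sup_{x\in\mathbb{R}}|G(-x^2)| .
\]
Hence $\mathcal{P}_R\subset\E$. With the convention $\inf\emptyset=\infty$, we define the \emph{range} of $\sigma$ by
\[
R(\sigma):=\inf\{R>0:\ \text{some nonzero }G\in\mathcal{P}_R\text{ annihilates }\sigma\}.
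\]

Distances are measured along paths in $\Om$ for the metric $c^{-1}$, and we put $\LL:=\sup_{x\in\Om}\dist(x,\om)$. Let $T_\star\in[0,\infty]$ be the infimum of the times $S$ such that every state in $H^1_0(\Om)\times L^2(\Om)$ of
\begin{equation}\label{eq:wave}
W_{\tau\tau}+AW=h
\end{equation}
can be driven to rest in time $S$ by some $h\in L^2(\om\times(0,S))$.

We shall use the following form of the finite speed of propagation, for $w\in L^2(\Om)$:
\begin{equation}\label{eq:speed}
F\in\mathcal{P}_R,\quad\dist(\operatorname{supp}w,\om)>R\quad\Longrightarrow\quad F(-A)w=0\ \text{ in }\om .
\end{equation}
To see this, use the Paley--Wiener theorem to write $F(-z^2)\sinc^2(\eta z)=\int k(\tau)\cos(\tau z)\,d\tau$, with $k$ continuous and supported in $|\tau|\le R+2\eta$. For small $\eta$ and these values of $\tau$, the wave $\cos(\tau\sqrt A)w$ vanishes in $\om$. Then let $\eta\to0$.

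\begin{theorem}\label{th:range}
Let $\sigma\in L^2(0,T)$.
\begin{enumerate}
\item[(i)] If $R(\sigma)<\LL$, then \eqref{U} fails.
\item[(ii)] If $R(\sigma)>T_\star/2$, then \eqref{U} holds.
\end{enumerate}
\end{theorem}
\Proof (i) Let $G\in\mathcal{P}_R\setminus\{0\}$ annihilate $\sigma$, with $R<\LL$. After multiplying $G(-z^2)$ by $\sinc^2(\eta z)$ and increasing $R$ slightly, we may assume that
\[
G(-z^2)=\int g(\tau)\cos(\tau z)\,d\tau ,
\]
with $g$ even, continuous and supported in $[-R,R]$. Choose $0\ne w\in L^2(\Om)$ with $\dist(\operatorname{supp}w,\om)>R$, and put $\mu:=G(-A)w$.

\emph{The source is not zero.} Suppose that $\mu=0$. For $\psi\in L^2(\om)$, the even function $W(\tau):=(\cos(\tau\sqrt A)w,\psi)$ vanishes near $[-R,R]$ and satisfies $g*W=0$. The functions $g*(W1_{\pm\tau>0})$ have disjoint supports, so both vanish. By Titchmarsh's theorem, $W\equiv0$. Therefore
\[
e^{-tA}w=(4\pi t)^{-1/2}\int_{\mathbb{R}}e^{-\tau^2/4t}\cos(\tau\sqrt A)w\,d\tau
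\]
vanishes in $\om$ for all $t>0$. Then \eqref{eq:obs} gives $w=0$, a contradiction.

\emph{Construction of the state.} For $\lambda\in\mathbb{C}$ and $\chi\in\G(0,T)$, put
\[
D_\lambda(s):=\frac{G(-\lambda)-G(s)}{s+\lambda},\qquad Y_\chi(\lambda):=\int_0^T\sigma\,D_\lambda(-\p)\chi\,dt .
\]
We have $\|D_\lambda\|_R\le Ce^{R\sqrt{|\lambda|}}$. This is immediate where $|s+\lambda|\ge1$, and follows from the maximum principle elsewhere. By \eqref{eq:action}, $Y_\chi$ is entire and
\begin{equation}\label{eq:Ychi}
|Y_\chi(\lambda)|\le C_\chi e^{R\sqrt{|\lambda|}} .
\end{equation}

Let $Y^0(t,\lambda):=G(-\lambda)\int_0^te^{-\lambda(t-r)}\sigma(r)\,dr$. If $\chi=(\lambda-\p)\xi$ with $\xi\in\G(0,T)$, then both $Y_\chi(\lambda)$ and $\int Y^0\chi\,dt$ equal $G(-\lambda)\int\sigma\xi\,dt$, because $G$ annihilates $\sigma$. These $\chi$ are exactly those with $\int e^{-\lambda t}\chi\,dt=0$. Hence there is a number $a(\lambda)$ such that
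\[
Y_\chi(\lambda)=\int_0^T\bigl(Y^0(t,\lambda)+a(\lambda)e^{-\lambda t}\bigr)\chi(t)\,dt\qquad\forall\chi\in\G(0,T).
\]
The function $Y^0$ is bounded on $[0,T]\times[0,\infty)$. Taking a nonzero $\chi\ge0$ supported in $(0,\delta/2)$ and using \eqref{eq:Ychi}, we find
\[
|a(\lambda)|\le C_\delta e^{\delta\lambda}\qquad(\lambda\ge0)
\]
for every $\delta>0$. Consequently
\[
y(t):=\int_0^te^{-(t-r)A}\sigma(r)\mu\,dr+\sum_ka(\lambda_k)e^{-\lambda_kt}(w,\phi_k)\phi_k
\]
solves \eqref{eq:heat}, and each $Y_\chi$ is bounded on $[0,\infty)$. With \eqref{eq:Ychi}, this shows that $s\mapsto Y_\chi(-s)$ belongs to $\mathcal{P}_R$. By \eqref{eq:speed}, $\int y\chi\,dt=Y_\chi(A)w$ vanishes in $\om$ for every $\chi$. Thus $y=0$ in $q_T$, although $\mu\neq0$.

\smallskip
(ii) Suppose that \eqref{U} fails for a solution $(y,\mu)$. Then $\mu\ne0$, by \eqref{eq:obs}. Fix $R$ and $S$ with $T_\star<S<2R$. We show that $R(\sigma)\le R$.

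Call \emph{loop} a finite energy solution $W$ of \eqref{eq:wave} on $\mathbb{R}$ which has compact support in time and whose control lies in $L^2(\om\times\mathbb{R})$. Choose $f\in H^1_0(\Om)$ with $(f,\mu)\neq0$, drive $(f,0)$ to rest, and extend the trajectory evenly. This gives a loop with $(W(0),\mu)\ne0$.

Every loop is a finite sum of loops supported in intervals of length $2R$. Indeed, let $W$ be supported in $[\alpha,\beta]$, with $\beta-\alpha>2R$. Let $W_1$ follow $W$ until time $\alpha+2R-S$, and then be driven to rest in time $S$. Then $W-W_1$ is a loop supported in $[\alpha+2R-S,\beta]$, and we iterate.

After a translation, we thus have a loop $(W,h)$ supported in $[-R,R]$ with $(W(\cdot),\mu)\not\equiv0$. Let $\kappa(\tau,s)$ be either $\cosh(\tau\sqrt s)$ or $\sinh(\tau\sqrt s)/\sqrt s$. Since $\kappa_{\tau\tau}=s\kappa$, the functions
\[
e(s):=\int\kappa(\tau,s)W(\tau)\,d\tau,\qquad v(s):=\int\kappa(\tau,s)h(\tau)\,d\tau
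\]
form a test pair for $0$. The function $G:=(e,\mu)$ belongs to $\mathcal{P}_R$, and it is nonzero for at least one choice of $\kappa$. By Lemma \ref{lem:id}, it annihilates $\sigma$. \Fin

\begin{remark}\label{rk:sharp}
The two bounds meet when $T_\star=2\LL$. This equality is classical when $\Om$ and $\om$ are intervals, by sidewise energy estimates as in \cite{Zuazua}. By \cite{BLR}, it also holds for $A=-\Delta$ in a smooth domain when $\Om\setminus\om$ is a closed ball. In these cases, \eqref{U} is decided for every profile with $R(\sigma)\ne\LL$.
\end{remark}

\begin{remark}
If $G$ annihilates an extension of $\sigma$ to some interval $(-\delta,T)$, the construction in (i) can be made on that interval. The unobserved solution then has an initial datum in $H^1_0(\Om)$. This applies to all the counterexamples of the next subsection.
\end{remark}

\subsection{Holonomic, periodic and theta profiles}

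\begin{theorem}\label{th:classes}
Assume that $\om$ is not dense in $\Om$.
\begin{enumerate}
\item[(i)] Let $\sigma$ be holonomic on each open interval of a finite partition of $(0,T)$. Then \eqref{U} holds if and only if $\sigma$ is not almost everywhere equal to an exponential polynomial.
\item[(ii)] Let $\sigma=\sum_{k\in\mathbb{Z}}\widehat\sigma_ke^{ik\varpi t}$ have period $P=2\pi/\varpi<T$, and put $\Lambda:=\{k\neq0:\widehat\sigma_k\ne0\}$. Then \eqref{U} holds if and only if $\sum_{k\in\Lambda}|k|^{-1/2}=\infty$.
\end{enumerate}
\end{theorem}
\Proof Here $\LL>0$, so \eqref{U} fails whenever $R(\sigma)=0$.

(i) An exponential polynomial is annihilated by a nonzero polynomial $Q$. The function $Q(-z^2)\sinc^{2\deg Q}(\eta z)$ is bounded on $\mathbb{R}$ and has arbitrarily small type. Hence $R(\sigma)=0$. Any other piecewise holonomic profile falls under case (a) or case (b) of Corollary \ref{cor:cases}.

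(ii) Put $r_k:=\sqrt{\varpi|k|}$, and assume first that the series converges. Since $\sinc^2u\le(1+u^2/3)^{-1}$ on $\mathbb{R}$, each even function
\[
\Bigl(1+\frac{z^2}{ik\varpi}\Bigr)\sinc^2\Bigl(\frac{2z}{r_k}\Bigr)
\]
has type $4/r_k$ and modulus at most one on $\mathbb{R}$. Their product over $k\in\Lambda$, $|k|>k_0$, converges and has type at most $4\sum_{k\in\Lambda,\,|k|>k_0}r_k^{-1}$. We treat the remaining finitely many harmonics, including $k=0$, as in (i). For any $R>0$, this gives a nonzero $G\in\mathcal{P}_R$ with $G(ik\varpi)\widehat\sigma_k=0$ for all $k$. Hence $R(\sigma)=0$.

Conversely, let $y=0$ in $q_T$ with $\mu\neq0$. By \eqref{eq:obs}, $y(t+P)=y(t)$ on $(0,T-P)$. Taking Fourier coefficients over one period, we find that $(ik\varpi+A)^{-1}\mu$ vanishes in $\om$ for $k\in\Lambda$.

Choose $\psi\in L^2(\om)$ such that $F(s):=((s+A)^{-1}\mu,\psi)$ is not identically zero. This is possible because the nonzero residues of $(s+A)^{-1}\mu$ are eigenfunctions. Choose $\kappa$ with $A+\kappa\ge0$. Then $p\mapsto F(p^2+\kappa)$ is holomorphic and bounded in $\operatorname{Re}p>1$. For large $|k|$, $k\in\Lambda$, it vanishes at $p_k=\sqrt{ik\varpi-\kappa}\sim e^{\pm i\pi/4}r_k$. The Blaschke condition $\sum(\operatorname{Re}p_k-1)|p_k|^{-2}<\infty$ gives $\sum_{k\in\Lambda}r_k^{-1}<\infty$. \Fin

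Every positive length is the range of a positive analytic profile. For $\ell>0$, put
\[
z_n:=\frac{\pi n}{\ell},\qquad\sigma_\ell(t):=\sum_{n\ge1}e^{-z_n^2(t+1)} .
\]
For this family, the transition occurs at $\LL$ even when $T_\star=\infty$.

\begin{proposition}\label{prop:theta}
We have $R(\sigma_\ell)=\ell$, so \eqref{U} fails for every $\ell<\LL$. If $\Om$, $c$ and $d$ are smooth, then \eqref{U} holds for almost every $\ell>\LL$.
\end{proposition}
\Proof By uniqueness for Dirichlet series, $G\in\E$ annihilates $\sigma_\ell$ if and only if $G(-z_n^2)=0$ for all $n$. One such function is given by $G(-z^2)=\sinc(\ell z)$. If an annihilator lies in $\mathcal{P}_R$ with $R<\ell$, then $zG(-z^2)/\sin(\ell z)$ is entire, is $O(1+|z|)$, and tends to zero along the imaginary axis. So it is zero. Hence $R(\sigma_\ell)=\ell$.

Weyl's law and the Borel--Cantelli lemma show that, for almost every $\ell$, there is $c_\ell>0$ such that $|z_n^2-\lambda_k|\ge c_\ell n^{-N}$ for all $n$ and $k$. Fix such an $\ell>\LL$, and a solution with $y=0$ in $q_T$. The functions $w_n:=(A-z_n^2)^{-1}\mu$ grow at most polynomially in $D(A)$.

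We claim that $w_n=0$ in $\om$. Let $\psi\in L^2(\om)$, put $f:=(A-z_n^2)^{-1}\psi$, and let $(e,v)$ be a test pair for $f$. Then
\[
\bigl(f-(s+z_n^2)e,\ \psi-(s+z_n^2)v\bigr)
\]
is a test pair for $0$. The annihilator given by Lemma \ref{lem:id} vanishes at $s=-z_n^2$. This says that $0=(f,\mu)=(\psi,w_n)$, which proves the claim.

Take $\ell'\in(\LL,\ell)$. Let $\xi=\sum\xi_n\sin(z_n\tau)$ be any smooth odd $2\ell$-periodic function vanishing on $[-\ell',\ell']$. Then $W:=\sum\xi_n\sin(z_n\tau)w_n$ vanishes in $\om\times\mathbb{R}$ and solves $W_{\tau\tau}+AW=\xi\mu$. By Tataru's theorem \cite{Tataru} (see \cite{LL} for the global form), a free wave which vanishes in $\om$ during a time longer than $2\LL$ is zero. Hence $W=0$ on $[-\ell',\ell']$, and also near $\tau=2\ell$ by periodicity.

Put $S_k(\tau):=\sin(\sqrt{\lambda_k}(\tau-\ell))/\sqrt{\lambda_k}$. Multiplying the equation by $S_k\phi_k$ and integrating, we get $\mu_k\int_0^{2\ell}\xi S_k\,d\tau=0$. Near $\ell$, the function $\xi$ is an arbitrary test function which is odd about $\ell$. Hence $\mu_k=0$ for all $k$. \Fin

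\section{Recovering the state and the source: stability}\label{sec:stab}

For small $\eps>0$, put
\[
\mathfrak{m}(\eps):=\sup\bigl\{\|\mu\|:\ (y,\mu)\text{ solves \eqref{eq:heat}},\ \|\mu\|_{H^1_0(\Om)}\le1,\ \|y\|_{L^2(q_T)}\le\eps\bigr\},\qquad
n_\eps:=\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]
No bound is imposed on the initial state.

\begin{theorem}\label{th:stab}
The following estimates hold for all sufficiently small $\eps$, with $C$ independent of $\eps$.
\begin{enumerate}
\item[(i)] If, on some open subinterval, $\sigma$ is holonomic and is not an exponential polynomial, then $\mathfrak{m}(\eps)\le C/n_\eps$.
\item[(ii)] If $\sigma$ is analytic on the closed interval $[0,T]$ and $\om$ is not dense, then $\mathfrak{m}(\eps)\ge1/(Cn_\eps)$.
\end{enumerate}
\end{theorem}
\Proof (i) Let $(y,\mu)$ be admissible in the definition of $\mathfrak{m}(\eps)$. By Theorem \ref{th:pair}, there is $b\ge1$ such that the functions in \eqref{eq:Gk} satisfy $\|G_k\|_b+\|V_k\|_b\le C(1+|\lambda_k|)$. By \eqref{eq:action} and \eqref{eq:Gk}, Lemma \ref{lem:holder} applies to
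\[
G=\sum g_ns^n:=\frac{G_k}{C'(1+|\lambda_k|)},
\]
with $C'$ independent of $k$. It gives $|g_n|\le C\eps^\theta$ for all $n$.

Let $m:=\lfloor\theta n_\eps/4\rfloor$ and $r:=(m/4b)^2$. Then $r^m\le m^{2m}\le\eps^{-\theta/2}$. Cauchy's inequality on $|s|=4r$ gives $|g_n|r^n\le4^{-n}e^{m/2}$. Splitting the series at $n=m$, we obtain
\[
|G(s)|\le C(m+1)\eps^{\theta/2}+4^{-m}e^{m/2}\le2^{1-m}\qquad(|s|\le r).
\]
Since $\mu_k=G_k(-\lambda_k)$, it follows that $|\mu_k|\le Cm^22^{-m}$ whenever $|\lambda_k|\le r$. There are at most $Cm^N$ such indices. The other modes contribute at most $C/r$ to $\|\mu\|^2$, by the $H^1_0$ bound. Hence $\|\mu\|\le C/m$.

\smallskip
(ii) Multiplying $y$ and $\sigma$ by a fixed exponential, we may assume that $A\ge1$. Fix a real $0\ne\beta\in C_c^\infty(\Om\setminus\overline\om)$. For a large integer $n$, let $w_0$ be $\beta(x)\cos(nx_1)$, normalized in $L^2(\Om)$. Then $(Aw_0,w_0)\ge n^2/C$ and $\|Aw_0\|\le Cn^2$. By the Paley--Zygmund and Chebyshev inequalities, the spectral measure of $w_0$ gives mass at least $c_1$ to $[c_1n^2,n^2/c_1]$, where $c_1>0$ does not depend on $n$.

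Fix $\kappa\in(0,\sqrt{c_1}]$ with $4\kappa<\dist(\operatorname{supp}\beta,\om)$, and put
\[
\Theta(z):=\sinc^{4n}(\kappa z/n),\qquad w:=\Theta(\sqrt A)w_0,\qquad\mu:=A^nw .
\]
Then $\|w\|\le1$, and by \eqref{eq:speed} we have $A^jw=0$ in $\om$ for $j\le n$. Since $\sinc\ge1/2$ on $[0,1]$, we have $\|\mu\|\ge(c_2n)^{2n}$ for some $c_2>0$.

Let $M:=1/(c_2\kappa^2)$. For $z\ge Mn$,
\[
z^{2n+1}\Theta(z)\le(Mn)^{2n+1}(\kappa M)^{-4n}=Mn\,(c_2n)^{2n}\le Mn\|\mu\| .
\]
Splitting the spectrum of $\sqrt A$ at $Mn$ therefore gives $\|A^{1/2}\mu\|\le2Mn\|\mu\|$.

Let $u$ solve $u_t+Au=(-1)^n\sigma^{(n)}w$ with $u(0)=0$, and put
\[
y:=u+\sum_{j=0}^{n-1}(-1)^j\sigma^{(j)}A^{n-1-j}w .
\]
The terms telescope, so that $y_t+Ay=\sigma\mu$. Moreover $y=u$ in $q_T$. Since $\sigma$ is analytic on $[0,T]$,
\[
\|y\|_{H^1(0,T;L^2(\om))}\le C^nn!\le(C'/n)^n\|\mu\| .
\]
Divide $(y,\mu)$ by $\|\mu\|_{H^1_0(\Om)}$ and take $n=\lceil2n_\eps\rceil$. For small $\eps$, the observation then has norm at most $\eps$, while $\|\mu\|\ge1/(Cn)$. \Fin

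\begin{remark}
The state is recovered at least as accurately as the source. Applying \eqref{eq:obs} to $y-\int_0^te^{-(t-r)A}\sigma(r)\mu\,dr$ gives
\[
\sup_{\delta\le t<T}\|y(t)\|\le C_\delta\bigl(\|y\|_{L^2(q_T)}+\|\mu\|\bigr).
\]
\end{remark}

\begin{remark}
The factor $\log\log(1/\eps)$ is caused by the unknown initial datum. Suppose that $y(0)=0$, $\sigma\in C^1([0,T])$, $\sigma(0)\ne0$, $\|\mu\|_{H^1_0}\le1$ and $\|y_t\|_{L^2(q_T)}\le\eps$. The classical Volterra argument gives $\|e^{-tA}\mu\|_{L^2(q_T)}\le C\eps$. Then \eqref{eq:obs} with $\delta=2K/\log(1/\eps)$ gives $\|\mu\|\le C/\log(1/\eps)$. The examples in (ii) also have $\|y_t\|_{L^2(q_T)}\le\eps$, and they violate this bound.
\end{remark}

\section{Concluding remarks and perspectives}\label{sec:concl}

Property \eqref{U} says exactly that
\[
\|y\|^2_{L^2(q_T)}+\|y_t+Ay-\sigma\mu\|^2_{L^2(Q_T)}
\]
vanishes only for $(y,\mu)=(0,0)$. This definiteness is the starting point of the mixed formulations of \cite{MS}. It holds, in any geometry and for any $T$, for profiles as simple as $1/(1+t)$ or $e^{-t^2}$. When $\om$ is not dense, it fails for constants and for finite sums of harmonics. A numerical method for the joint problem is not studied here.

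Three questions remain open.
\begin{itemize}
\item For a general profile with a nonzero annihilator, we do not decide the case $\LL\le R(\sigma)\le T_\star/2$. In particular, we do not know whether $R(\sigma)=\infty$ implies \eqref{U} when $T_\star=\infty$.
\item We do not know whether the exceptional set of lengths in Proposition \ref{prop:theta} can be nonempty.
\item Our proofs use invariance under time translations. They do not cover the potentials $d(x,t)$ allowed in \cite{MS}.
\end{itemize}

\appendix
\section{Appendix: A H\"older estimate for holonomic profiles}

\begin{lemma}\label{lem:holder}
Let $\sigma$ be holonomic on an open interval $J$ and not an exponential polynomial, and let $b>0$. There are $C,\theta>0$ with the following property. If $0\le\eps\le1$, $\|G\|_b\le1$ and
\begin{equation}\label{eq:weak}
\Bigl|\int\sigma\,G(-\p)\chi\,dt\Bigr|\le\eps\|\chi\|_*\qquad\forall\chi\in\G(J),
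\end{equation}
then $|G(\zeta)|\le C\eps^\theta$ for $|\zeta|\le1$.
\end{lemma}
\Proof It suffices to treat small $\eps>0$. Write the differential equation of $\sigma$ as
\begin{equation}\label{eq:ode}
\sum_{j=0}^qp_j(\p)(t^j\sigma)=0,\qquad p:=p_q\ne0,
\end{equation}
with polynomials $p_j$. Since $\sigma$ is not an exponential polynomial, $q\ge1$ and none of the analytic functions $\sigma_m:=p(\p)^m\sigma$ is identically zero. Choose a point of $J$ where no $\sigma_m$ vanishes, and take it as the origin of time. This changes neither $q$ nor $p$. Fix $\rho\le1$ such that $[-5\rho,5\rho]\subset J$ and $\sigma$ is holomorphic near $\{|t|\le5\rho\}$. Constants below do not depend on $G$, $\eps$ or $m$.

\medskip\noindent a) {\bf A lower bound for $\sigma_m$.} We derive a recurrence for $x_m:=\sigma_m(0)$ by the usual elimination argument for holonomic systems \cite{Zeilberger}. For a polynomial $Q$, put $l(Q):=(Q(\p)\sigma)(0)$. Applying $Q(\p)$ to \eqref{eq:ode} and using \eqref{eq:leibniz}, we get
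\[
l\Bigl(\sum_{j=0}^q(p_jQ)^{(j)}\Bigr)=0 .
\]
For $Q=p^{m+q}S$, the argument of $l$ is $p^m\,\mathcal{T}S$. Here $\mathcal{T}$ is a differential operator in $s$ of order $q$, with leading coefficient $p^{q+1}$ and with coefficients polynomial in $(s,m)$.

Regard $m$ as an indeterminate. Over the field $\mathbb{C}(m)$, the operator $\mathcal{T}$ maps polynomials of degree at most $D$ into those of degree at most $D+D_0$, with $D_0\ge0$ fixed. Its kernel has dimension at most $q$. So its image has codimension at most $\nu:=D_0+q$, for every $D$. For large $D$, a nontrivial combination of $1,p,\dots,p^\nu$ therefore lies in the image. Clearing denominators, we obtain polynomials $c_i$, not all zero, such that
\[
\sum_{i=0}^\nu c_i(m)\,x_{m+i}=0\qquad(m\ge0).
\]
Solve this relation for the term of lowest index. For large $m$, the positive numbers $X_m:=\max_{0\le i<\nu}|x_{m+i}|$ then satisfy $X_m\le m^CX_{m+1}$. Hence $X_m\ge m^{-C'm}$.

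Consequently there are $C_0$ and a set $\mathcal{M}$ of integers, meeting every block of $\nu$ consecutive large integers, such that
\begin{equation}\label{eq:twosided}
m^{-C_0m}\le|\sigma_m|_0\le|\sigma_m|_\rho\le m^{C_0m}\qquad(m\in\mathcal{M}).
\end{equation}
The upper bound follows from Cauchy's inequality.

\medskip\noindent b) {\bf Smallness on a disc.} Put $u:=G(\p)\sigma$. By \eqref{eq:hol}, $|u|_{5\rho}\le C$. Fix $0\le\chi_0\in\G(-2\rho,2\rho)$, equal to one on $[-\rho,\rho]$. Then $\chi:=\chi_0\overline u$ belongs to $\G(J)$ and $\|\chi\|_*\le C$. So \eqref{eq:weak} gives $\int_{-\rho}^\rho|u|^2\,dt\le C\eps$. Since $u'$ is bounded, $|u|\le C\eps^{1/3}$ on $[-\rho,\rho]$. The two constants theorem, in the disc slit along this segment, gives $\theta_0>0$ such that
\[
|u|_{4\rho}\le C\eps^{\theta_0}.
\]

\medskip\noindent c) {\bf Derivatives of the symbol.} Put $H:=G^q$ and $\mathbf{u}:=(\sigma,t\sigma,\dots,t^{q-1}\sigma)$, and define
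\[
\mathbf{w}_j:=(p^jH^{(j)})(\p)\,\mathbf{u}.
\]
For $i<q$, the derivative $H^{(i)}$ is $G$ times a fixed polynomial in $G,\dots,G^{(i)}$. By \eqref{eq:hol} and \eqref{eq:leibniz}, it follows that $|\mathbf{w}_0|_{3\rho}\le C\eps^{\theta_0}$.

By \eqref{eq:ode}, $p(\p)(t\mathbf{u})=B(\p)\mathbf{u}$ for a matrix $B$ of polynomials. Apply $(p^jH^{(j)})(\p)$ to this identity and use \eqref{eq:leibniz}. We find
\[
\mathbf{w}_{j+1}=\bigl(B(\p)-t\,p(\p)-(j+1)p'(\p)\bigr)\mathbf{w}_j .
\]
For $m\ge2$ and $j<m$, this operator has fixed order and coefficients $O(m)$. If the radius is reduced by $\rho/m$, one application costs a factor at most $m^C$. Therefore $|\mathbf{w}_j|_{2\rho}\le m^{Cm}\eps^{\theta_0}$ for $j\le m$.

Now $H^{(j)}(\p)\sigma_m$ is the first component of $p(\p)^{m-j}\mathbf{w}_j$. One more use of Cauchy's inequality gives
\begin{equation}\label{eq:deriv}
\bigl|(\zeta-\p)^jH^{(j)}(\p)\sigma_m\bigr|_\rho\le m^{Cm}\eps^{\theta_0}\qquad(j\le m,\ |\zeta|\le1).
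\end{equation}

\medskip\noindent d) {\bf Conclusion.} Fix $|\zeta|\le1$ and write $H(s)=\sum h_n(s-\zeta)^n$. As in \eqref{eq:coef}, $|h_n|\le C^{n+1}(n!)^{-2}$. For $n\ge1$, we have $\sum_{j=0}^m(-1)^j\binom nj=(-1)^m\binom{n-1}m$. Hence
\begin{equation}\label{eq:taylor}
H(\zeta)=\sum_{j=0}^m\frac{(\zeta-s)^j}{j!}H^{(j)}(s)-(-1)^m\sum_{n>m}\binom{n-1}mh_n(s-\zeta)^n .
\end{equation}

Put $\gamma:=\rho/\lceil8C_0\rceil$ and let $m\in\mathcal{M}$. By \eqref{eq:twosided} and the pigeonhole principle, there is $r\in\{0,\gamma,\dots,\rho-\gamma\}$ such that
\[
|\sigma_m|_{r+\gamma}\le m^{m/4}|\sigma_m|_r .
\]
Cauchy's inequality for $e^{-\zeta t}\sigma_m$ gives $|(\p-\zeta)^n\sigma_m|_r\le Cn!\,\gamma^{-n}|\sigma_m|_{r+\gamma}$.

Set $s=\p$ in \eqref{eq:taylor} and apply the result to $\sigma_m$. For large $m$, the second sum contributes at most
\[
\sum_{n>m}\frac{C^n}{n!}\,m^{m/4}|\sigma_m|_r\le m^{-m/2}|\sigma_m|_r
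\]
in the norm $|\cdot|_r$. The first sum is bounded by \eqref{eq:deriv}. Dividing by $|\sigma_m|_r\ge m^{-C_0m}$, we obtain
\[
|H(\zeta)|\le m^{C_1m}\eps^{\theta_0}+m^{-m/2}\qquad\text{for all large }m\in\mathcal{M}.
\]

Choose the largest $m\in\mathcal{M}$ with $m^{(C_1+1/2)m}\le\eps^{-\theta_0}$. Then $|H(\zeta)|\le2m^{-m/2}$. The next element $m'$ of $\mathcal{M}$ satisfies $m'\le m+\nu$, so $(m')^{m'}\le m^{2m}$. By maximality, $m^{(2C_1+1)m}>\eps^{-\theta_0}$. Thus
\[
|G(\zeta)|^q=|H(\zeta)|\le2\eps^{\theta_0/(4C_1+2)},
\]
which proves the lemma. \Fin

\end{document}
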